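\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\la}{\lambda}
\newcommand{\da}{\downarrow}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}

\begin{document}
\title{Aligning spins along a line with telescoping determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spin alignment conjecture is proven for every distribution supported on the intervals of a line of particles. The number of particles, their dimension, the background state and the entanglement within each interval are all unrestricted. More generally, the conjectured inequality is proven for an arbitrary distribution on subsets, provided that each selected state is separable between its runs of consecutive particles. Both statements follow from a determinant inequality for what are here called sweepable set families, and both hold for all R\'enyi orders in \([0,2]\). The proof uses a telescoping sum of log-determinants in which a single entangled summand can be aligned while the summands overlapping it stay entangled. The conjecture is also established for two-particle terms on \(3\)-degenerate graphs, such as the cubic lattice. Its majorization version is shown to fail for every mixed background state, even on product states. The entropy conjecture for arbitrary distributions together with arbitrary states is not settled.
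\end{abstract}

\section{Introduction}
\label{sec: intro}
Many capacity problems in quantum information theory come down to showing that entanglement cannot lower the entropy of some mixture. The spin alignment conjecture is one of the plainest statements of this kind. Leditzky et al.~\cite{Leditzky2023} arrived at it while studying the coherent information of platypus channels.

Let \(M\) be a quantum state on \(\bC^d\), called the background, and let \(v_M\) be a unit eigenvector for its largest eigenvalue. Suppose that each subset \(J \subseteq [n]\) is given a weight \(p_J \geq 0\) and a state \(\psi_J\), pure or mixed, of the particles in \(J\). Define
\begin{align}
K(p,\psi) := \sum_{J \subseteq [n]} p_J \, \psi_J \otimes M^{\otimes J^c}, \quad
K^\da(p) := \sum_{J \subseteq [n]} p_J \, (v_M v_M^*)^{\otimes J} \otimes M^{\otimes J^c}.
\end{align}
The conjecture is that the von Neumann entropy satisfies
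\begin{align}
\label{eq: conjecture}
H(K(p,\psi)) \geq H(K^\da(p))
\end{align}
whenever \(p\) is a probability distribution.

Alhejji and Knill~\cite{AlhejjiKnill2024} proved the analogous inequality for integer R\'enyi orders greater than one, and Eq.~\ref{eq: conjecture} for states that are diagonal in a product eigenbasis of the background. They also proposed that \(K^\da(p)\) majorizes \(K(p,\psi)\). Alhejji~\cite{Alhejji2026} confirmed this for \(n=2\) by way of a separable version of Ky Fan's majorization relation. That relation extends to two summands with any number of factors, but not to three summands with three factors \cite{AKP2026}. Song and Chen~\cite{SongChen2026} disproved the majorization conjecture at \(n=3\).

A weaker comparison has turned out to be more durable:
\begin{align}
\label{eq: det}
\det(t\id + K(p,\psi)) \geq \det(t\id + K^\da(p)) \quad \text{for all } t>0.
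\end{align}
It implies Eq.~\ref{eq: conjecture} (Lem.~\ref{lem: entropy}). Song et al.~\cite{SWTF2026} proved such an inequality for the outputs of memoryless depolarizing channels. Mitra~\cite{Mitra2026}, whose work is the closest to ours, proved Eq.~\ref{eq: det} for \(n=3\), and for any \(n\) when each particle lies in at most three proper subsets of positive weight. As reported there, Tripodo~\cite{Tripodo2026} has proven Eq.~\ref{eq: conjecture} for independently selected qubits.

It is worth seeing where the number three comes from. Mitra's argument removes one particle at a time by projecting it onto a vector, and the same vector must be used in every summand that selects the particle. The projection has to preserve the weight of each of these summands. One vector can always do this for three summands, but in general it cannot for four. On a line with all intervals allowed, a particle can lie in about \(n^2/4\) entangled summands, so that case is far beyond the reach of a projection.

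We proceed without projecting. The particles that have been visited are kept, with all of their entanglement, but the determinant is rewritten so that each of them counts as though it had dimension one. A summand can then be aligned on its own once its support has been visited, as long as the visited parts of the remaining summands are nested. This leads to the following definitions.

\begin{definition}
\label{def: sweepable}
A family \(\cI\) of non-empty subsets of \([n]\) is \textit{sweepable} if its members can be listed as \(I_1,\ldots,I_m\) so that, for each \(k \in [m]\), the sets
\begin{align}
I_l \cap (I_1 \cup \cdots \cup I_k), \qquad k \leq l \leq m,
\end{align}
are totally ordered by inclusion.
\end{definition}

\begin{definition}
\label{def: separable}
A state of the particles in \(J\) is \textit{\(\cI\)-separable} if it is a convex combination of tensor products \(\rho_{I} \otimes \rho_{I'} \otimes \cdots\), where in each product \(\{I, I', \ldots\}\) is a partition of \(J\) into members of \(\cI\) and the factors are arbitrary states.
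\end{definition}

If \(J \in \cI\) or \(J\) is empty, then every state on \(J\) is \(\cI\)-separable. Our main result is the following.

\begin{thm}
\label{thm: main}
Let \(\cI\) be a sweepable family of subsets of \([n]\), let \(M\) be a quantum state on \(\bC^d\), and let \(p\) be a tuple of non-negative weights. Suppose that \(\psi_J\) is \(\cI\)-separable whenever \(p_J>0\). Then Eq.~\ref{eq: det} holds.

In particular, if \(p\) is a probability distribution, then the R\'enyi entropy of \(K(p,\psi)\) is at least that of \(K^\da(p)\) for every order in \([0,2]\).
\end{thm}

The intervals of \([n]\) form a sweepable family. So the theorem resolves the spin alignment conjecture, for all \(n\), \(d\) and \(M\), for distributions supported on intervals (Cor.~\ref{cor: intervals}). For an arbitrary distribution, it shows that a counterexample must contain entanglement that jumps over an unselected particle, however the particles are ordered (Cor.~\ref{cor: runs}). We do not prove the conjecture in full. Sec.~\ref{sec: conclusion} identifies the step of our argument that breaks down for general families.

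\subsection{Structure of the paper}
Notation and two standard facts about determinants are collected in Sec.~\ref{sec: prelims}. The telescoping determinant and the two inequalities that govern it are developed in Sec.~\ref{sec: schema}. They are put to use in Sec.~\ref{sec: applications}, where Thm.~\ref{thm: main} is proven and lines and lattices are treated. Sec.~\ref{sec: conclusion} discusses what remains open. App.~\ref{sec: appendix} holds the calculation behind the counterexample to majorization.

\section{Notation and background}
\label{sec: prelims}
Each particle has state space \(\bC^d\). An operator \textit{on} a set of particles acts on the tensor product of their spaces, and an operator on the empty set is a scalar. When operators on nested sets are added or compared, the one on the smaller set is tensored with the identity \(\id\). We write \(t\) for \(t\id\). Complements are taken in \([n]\).

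The eigenvalues of \(M\) are \(\la_1 \geq \cdots \geq \la_d \geq 0\). For \(J \subseteq [n]\), \(i \in [n]\) and \(a \in [d]\), put
\begin{align}
w_{J,i}(a) := \begin{cases} \la_a & \text{if } i \notin J,\\ 1 & \text{if } i \in J \text{ and } a=1,\\ 0 & \text{if } i \in J \text{ and } a \neq 1. \end{cases}
\end{align}
The operator \(K^\da(p)\) is diagonal in a product eigenbasis of the background, so
\begin{align}
\label{eq: aligned det}
\ln\det(t+K^\da(p)) = \sum_{(a_1,\ldots,a_n) \in [d]^n} \ln\Big(t + \sum_J p_J \prod_{i=1}^n w_{J,i}(a_i)\Big).
\end{align}

For \(S>0\) and \(X \geq 0\) on the same space, we define the \textit{increment}
\begin{align}
\label{eq: increment}
g(X \mid S) := \ln\det(S+X) - \ln\det S = \ln\det(\id + X^{1/2}S^{-1}X^{1/2}).
\end{align}
The second expression comes from Sylvester's identity \(\det(\id+AB)=\det(\id+BA)\), which is used in the same way in Refs.~\cite{SWTF2026,Mitra2026}. Inversion reverses the order of positive definite operators, and \(\ln\det\) is increasing and concave on them \cite{Bhatia1997}. Hence
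\begin{align}
\label{eq: monotone}
0 < S \leq S' \implies g(X \mid S) \geq g(X \mid S').
\end{align}
If \(S\) is given on fewer particles than \(X\), then \(g(X \mid S)\) is evaluated on the particles of \(X\).

The R\'enyi entropy of order \(\alpha\) is \(H_\alpha(X) := (1-\alpha)^{-1}\log_2 \tr X^\alpha\). It is extended by continuity to \(\alpha = 0\) and to \(\alpha=1\), where it equals \(H\). The next lemma is known \cite{SWTF2026,Mitra2026}. We include its short proof.

\begin{lem}
\label{lem: entropy}
Let \(X\) and \(Y\) be quantum states on the same space with \(\det(t+X) \geq \det(t+Y)\) for all \(t>0\). Then \(H_\alpha(X) \geq H_\alpha(Y)\) for all \(\alpha \in [0,2]\).
\end{lem}
\begin{proof}
By rescaling \(t\), there are constants \(c_\alpha>0\) such that for all \(x \geq 0\),
\begin{align}
c_\alpha x^\alpha &= \int_0^\infty t^{\alpha-1}\ln(1+x/t)\,dt && \text{if } 0<\alpha<1,\\
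c_\alpha x^\alpha &= \int_0^\infty t^{\alpha-1}\big(x/t-\ln(1+x/t)\big)\,dt && \text{if } 1<\alpha<2.
\end{align}
Sum over the eigenvalues and use \(\tr X = \tr Y\). This gives \(\tr X^\alpha \geq \tr Y^\alpha\) in the first range and \(\tr X^\alpha \leq \tr Y^\alpha\) in the second. The orders \(0\), \(1\) and \(2\) follow by continuity.
\end{proof}

\section{Estimation schema}
\label{sec: schema}
Fix \(t>0\) and a set \(U \subseteq [n]\), to be thought of as the particles visited so far.

\begin{definition}
\label{def: tower}
A \textit{tower} over \(U\) is a finite list \(\cT = ((C_k,X_k))_{k=1}^r\), where \(C_1 \subseteq \cdots \subseteq C_r \subseteq U\) and \(X_k\) is a positive semi-definite operator on \(C_k \cup U^c\). Its \textit{partial sums} are \(S_0 := t\) on \(U^c\) and \(S_k := S_{k-1}+X_k\) on \(C_k \cup U^c\). Its \textit{telescoping determinant} is
\begin{align}
\label{eq: Phi}
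\Phi_U(\cT) := \ln\det S_0 + \sum_{k=1}^r g(X_k \mid S_{k-1}).
\end{align}
\end{definition}

Three remarks will be used throughout.
\begin{enumerate}
\item Consecutive entries with the same set contribute a single increment, because \(g(X \mid S)+g(X' \mid S+X) = g(X+X' \mid S)\). Such entries may therefore be merged or permuted without changing \(\Phi_U\).
\item An entry with \(X_k=0\) may be deleted.
\item If every \(C_k\) is empty, then \(\Phi_U(\cT) = \ln\det(t+\sum_k X_k)\), taken on \(U^c\). This is always the case when \(U\) is empty.
\end{enumerate}

In the ordinary log-determinant of \(t+\sum_k X_k\) on all \(n\) particles, the \(k\)th increment would appear with multiplicity \(d^{|U \setminus C_k|}\). In Eq.~\ref{eq: Phi} it appears once. This is the sense in which a visited particle counts as one-dimensional.

\subsection{Visiting a particle}
The first inequality enlarges \(U\) by one particle. It splits a tower into \(d\) towers, one for each eigenvalue of \(M\).

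\begin{lem}
\label{lem: visit}
Let \(i \in U^c\) and \(U' := U \cup \{i\}\). Let \(\cT = ((C_k,X_k))_{k=1}^r\) be a tower over \(U\). Suppose that for some \(j \in \{0,\ldots,r\}\) we have \(X_k = M \otimes Y_k\) for all \(k \leq j\), with \(M\) acting on particle \(i\).

For \(a \in [d]\), let \(\cT_a\) be the tower over \(U'\) with entries \((C_k,\la_a Y_k)\) for \(k \leq j\). In the case \(a=1\) only, follow these by the entries \((C_k \cup \{i\},X_k)\) for \(k>j\). Then
\begin{align}
\Phi_U(\cT) \geq \sum_{a=1}^d \Phi_{U'}(\cT_a).
\end{align}
\end{lem}
\begin{proof}
For \(k \leq j\), the partial sum \(S_k\) of \(\cT\) is the direct sum over \(a \in [d]\) of the operators \(t+\la_a\sum_{l \leq k}Y_l\). So \(\ln\det S_0\) and the first \(j\) increments of \(\cT\) are the sums over \(a\) of the corresponding terms for \(\cT_a\).

Let \(k>j\). The \(k\)th increments of \(\cT\) and of \(\cT_1\) are evaluated on the same particles, since \(C_k \cup U^c = (C_k \cup \{i\}) \cup (U')^c\). On these particles, the partial sum \(S'_{k-1}\) of \(\cT_1\) satisfies
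\begin{align}
S'_{k-1}-S_{k-1} = (\la_1\id-M)\otimes\sum_{l \leq j}Y_l \geq 0.
\end{align}
By Eq.~\ref{eq: monotone}, \(g(X_k \mid S_{k-1}) \geq g(X_k \mid S'_{k-1})\). Summing over \(k\) finishes the proof.
\end{proof}

\subsection{Absorbing an entangled factor}
The second inequality is the heart of the argument. A factor that lives entirely on visited particles can be erased, whatever its entanglement and whatever the other entries of the tower are.

\begin{prop}
\label{prop: absorb}
Let \(\cT = ((C_k,X_k))_{k=1}^r\) be a tower over \(U\). Suppose that for some \(j\) we have \(X_j = \rho \otimes D\), where \(\rho\) is a quantum state on \(C_j\) and \(D \geq 0\) acts on \(U^c\). Let \(\cT'\) be obtained by deleting the entry \((C_j,X_j)\) and placing \((\varnothing,D)\) at the front of the list. Then
\begin{align}
\Phi_U(\cT) \geq \Phi_U(\cT').
\end{align}
\end{prop}
\begin{proof}
We move the weight gradually. For \(\theta \in [0,1]\), replace \(S_0\) by \(t+\theta D\) and \(X_j\) by \((1-\theta)\rho \otimes D\). Form the partial sums \(S_k\) as before, and let \(\phi(\theta)\) be the right hand side of Eq.~\ref{eq: Phi}. By the remarks after Def.~\ref{def: tower}, \(\phi(0) = \Phi_U(\cT)\) and \(\phi(1) = \Phi_U(\cT')\). We show that \(\phi' \leq 0\).

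For \(k \in [r]\), define an operator on \(C_k \cup U^c\) by
\begin{align}
\Delta_k := S_{k-1}^{-1}-S_k^{-1}.
\end{align}
It is positive semi-definite because \(S_{k-1} \leq S_k\). Also define an operator \(\rho_k\) on \(C_k\). For \(k \leq j\) it is the marginal of \(\rho\) on \(C_k\), and for \(k>j\) it is \(\rho\) tensored with the identity on \(C_k \setminus C_j\). In both cases \(0 \leq \rho_k \leq \id\).

The derivative of \(S_k\) is \(\id \otimes D\) for \(k<j\) and \((\id-\rho_k)\otimes D\) for \(k \geq j\). Since \((\ln\det S)' = \tr (S^{-1}S')\), the derivative of the \(k\)th increment is
\begin{align}
\begin{cases}
-\tr\big(\Delta_k(\id \otimes D)\big) & \text{if } k<j,\\
-\tr\big(\Delta_j(\id \otimes D)\big)-\tr\big(S_j^{-1}(\rho \otimes D)\big) & \text{if } k=j,\\
-\tr\big(\Delta_k((\id-\rho_k)\otimes D)\big) & \text{if } k>j.
\end{cases}
\end{align}
The derivative of \(\ln\det S_0\) is \(\tr(S_0^{-1}D)\).

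On \(C_j \cup U^c\), the inverses telescope: \(S_j^{-1} = S_0^{-1}-\sum_{k \leq j}\Delta_k\). Here \(S_0^{-1}\) acts as the identity on \(C_j\), and \(\Delta_k\) acts as the identity on \(C_j \setminus C_k\). Pairing with \(\rho \otimes D\) and using \(\tr\rho=1\) gives
\begin{align}
\tr\big(S_j^{-1}(\rho \otimes D)\big) = \tr(S_0^{-1}D)-\sum_{k \leq j}\tr\big(\Delta_k(\rho_k \otimes D)\big).
\end{align}
When the derivatives are added, the terms \(\tr(S_0^{-1}D)\) cancel. What is left is
\begin{align}
\label{eq: derivative}
\phi'(\theta) = -\sum_{k=1}^r \tr\big(\Delta_k((\id-\rho_k)\otimes D)\big).
\end{align}
Each trace is that of a product of two positive semi-definite operators, so \(\phi' \leq 0\).
\end{proof}

Eq.~\ref{eq: derivative} has a simple reading. The operator \(\Delta_k\) records how much the \(k\)th entry lowers the inverse. A state \(\rho\) detects only the part \(\rho_k\) of this change, while an absorbed factor detects all of it, as if it were aligned with every other entry at once. In particular, no weight is altered and no other entry is touched. A precursor of this step is the treatment of the subset \(J=[n]\) in Refs.~\cite{Alhejji2026,Mitra2026}, where that summand is added last and controlled by the largest eigenvalue of the rest.

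\section{Applications to sums of tensor products}
\label{sec: applications}
We first observe that the conclusion of Thm.~\ref{thm: main} cannot be strengthened to majorization. The counterexample of Ref.~\cite{SongChen2026} uses entangled states and a maximally mixed background. Neither is needed.

\begin{example}
\label{ex: majorization}
Let \(M\) be any state with \(\la_2>0\), and let \(q_1,q_2\) be orthonormal eigenvectors for \(\la_1,\la_2\). Label three particles by \(\bZ_3\), and let \(p\) be uniform on the three pairs. For the pair that omits \(j\), prepare particle \(j \pm 1\) in the pure state
\begin{align}
u_\pm := \cos\theta \, q_1 \pm \sin\theta \, q_2.
\end{align}
These pair states are products, so Thm.~\ref{thm: main} applies with \(\cI\) the family of singletons. However, for all sufficiently small \(\theta>0\), the sum of the three largest eigenvalues of \(K(p,\psi)\) exceeds that of \(K^\da(p)\). This is verified in App.~\ref{sec: appendix}.
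\end{example}

\subsection{Sweeping through the particles}
We alternate between Lem.~\ref{lem: visit} and Prop.~\ref{prop: absorb}. The particles of \(I_1\) are visited and all factors on \(I_1\) are absorbed. Then the same is done for \(I_2\), and so on.

\begin{proof}[Proof of Thm.~\ref{thm: main}]
Fix \(t>0\) and a listing \(I_1,\ldots,I_m\) as in Def.~\ref{def: sweepable}. Put \(U_0 := \varnothing\) and \(U_k := I_1 \cup \cdots \cup I_k\). A \textit{stage} is a pair \((k,U)\) with \(k \in [m]\) and \(U_{k-1} \subseteq U \subseteq U_k\), or else the final pair \((m+1,U_m)\).

A \textit{summand} at stage \((k,U)\) consists of a weight \(x \geq 0\), a set \(J \subseteq [n]\), a partition of \(J\) into members of \(\{I_k,\ldots,I_m\}\), and a state \(\rho_I\) on each member \(I\) of the partition. We call these members its \textit{blocks}. The operator of the summand is
\begin{align}
X := x\,\Big(\bigotimes_{I}\rho_I\Big)\otimes M^{\otimes(U^c \setminus J)},
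\end{align}
which acts on \((J \cap U)\cup U^c\).

For \(k \leq m\) we have \(U \subseteq U_k\), so the sets \(I_l \cap U\) with \(l \geq k\) are totally ordered by inclusion. The blocks of a summand are disjoint, so at most one of them meets \(U\). Therefore the sets \(J \cap U\) of all summands at a given stage are totally ordered too. At the final stage they are all empty.

It follows that a finite collection \(\cW\) of summands at one stage can be arranged into a tower with entries \((J \cap U,X)\). By the first remark after Def.~\ref{def: tower}, its telescoping determinant does not depend on the arrangement. We denote it by \(\Phi_U(\cW)\). We claim that
\begin{align}
\label{eq: claim}
\Phi_U(\cW) \geq L_U(\cW) := \sum_{(a_i) \in [d]^{U^c}} \ln\Big(t+\sum_{\cW} x \prod_{i \in U^c} w_{J,i}(a_i)\Big),
\end{align}
where the inner sum runs over the summands, each with its own \(x\) and \(J\). We argue by induction on \((m+1-k)+|U^c|\), in three cases.

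\textit{Case 1: \(k=m+1\).} No blocks are available, so every summand has \(J=\varnothing\) and \(X = xM^{\otimes U^c}\). Both sides of Eq.~\ref{eq: claim} equal \(\ln\det(t+\sum_\cW X)\).

\textit{Case 2: \(k \leq m\) and \(U \neq U_k\).} Choose \(i \in U_k \setminus U\) and put \(U' := U \cup \{i\}\). Then \((k,U')\) is a stage. Arrange the summands so that the sets \(J \cap U'\) increase. The sets \(J \cap U\) then increase as well, and the summands with \(i \notin J\) come first. Each of those carries the factor \(M\) on particle \(i\), so Lem.~\ref{lem: visit} applies. It gives
\begin{align}
\Phi_U(\cW) \geq \sum_{a=1}^d \Phi_{U'}(\cW_a).
\end{align}
Here \(\cW_a\) is a collection of summands at stage \((k,U')\). It contains the summands with \(i \notin J\), with weights multiplied by \(\la_a\). For \(a=1\), it also contains the summands with \(i \in J\), with weights unchanged.

Thus passing to \(\cW_a\) multiplies each weight by \(w_{J,i}(a)\), and so \(L_U(\cW) = \sum_a L_{U'}(\cW_a)\). The inductive hypothesis for each \(\cW_a\) gives Eq.~\ref{eq: claim}.

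\textit{Case 3: \(k \leq m\) and \(U = U_k\).} Consider a summand that has \(I_k\) as a block. Since \(I_k\) is a non-empty subset of \(U\), no other block of this summand meets \(U\). So \(J \cap U = I_k\) and \(X = \rho_{I_k}\otimes D\). The operator \(D\) is that of the summand obtained by deleting the block \(I_k\) and keeping the weight.

By Prop.~\ref{prop: absorb}, deleting the block does not increase \(\Phi_U\). It leaves \(L_U\) unchanged, because \(L_U\) depends only on the weights and on the sets \(J \cap U^c\). Do this in turn for every summand that has \(I_k\) as a block. The result is a collection of summands at stage \((k+1,U)\), to which the inductive hypothesis applies. This proves Eq.~\ref{eq: claim}.

Finally, expand each \(\cI\)-separable state \(\psi_J\) with \(p_J>0\) as a finite convex combination of products. This writes \(K(p,\psi)\) as the sum of the operators of a collection \(\cW\) at stage \((1,\varnothing)\), in which the weights of the summands with set \(J\) add up to \(p_J\). Then \(\Phi_\varnothing(\cW) = \ln\det(t+K(p,\psi))\), while \(L_\varnothing(\cW) = \ln\det(t+K^\da(p))\) by Eq.~\ref{eq: aligned det}. This proves Eq.~\ref{eq: det}. The statement about entropies follows from Lem.~\ref{lem: entropy}.
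\end{proof}

The proof never compares two different particles. It applies word for word when the dimension and the background depend on the particle.

\subsection{Resolving the conjecture for intervals}
The incidence matrix of a set family has a row for each member and a column for each particle. It has the \textit{consecutive ones property} for rows if the particles can be ordered so that each member is an interval. It has the property for columns if the members can be ordered so that each particle lies in consecutive members.

\begin{lem}
\label{lem: consecutive}
A family of non-empty sets with the consecutive ones property, for rows or for columns, is sweepable.
\end{lem}
\begin{proof}
For rows, list the intervals in order of non-decreasing right endpoint. If \(l \geq k\), then no element of \(U_k = I_1 \cup \cdots \cup I_k\) lies to the right of \(I_l\). Hence \(I_l \cap U_k = \{i \in U_k \mid i \geq \min I_l\}\), and such sets are totally ordered.

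For columns, use the given order of the members and let \(k \leq l \leq l'\). A particle in \(I_{l'} \cap U_k\) lies in \(I_{l'}\) and in some \(I_{k'}\) with \(k' \leq k\). So it lies in \(I_l\). Hence \(I_{l'} \cap U_k \subseteq I_l \cap U_k\).
\end{proof}

\begin{cor}
\label{cor: intervals}
Let \(p\) be a probability distribution whose support has the consecutive ones property for rows or for columns. For example, let \(p\) be supported on the intervals of \([n]\) and the empty set. Then for every background \(M\), every tuple of states \((\psi_J)\) and every \(\alpha \in [0,2]\),
\begin{align}
H_\alpha(K(p,\psi)) \geq H_\alpha(K^\da(p)).
\end{align}
\end{cor}
\begin{proof}
Apply Thm.~\ref{thm: main} with \(\cI\) the family of non-empty sets in the support of \(p\).
\end{proof}

For a maximally mixed background, this case of Thm.~\ref{thm: main} is a statement about open spin chains. Let \(h_I \geq 0\) be an arbitrary interaction on each interval \(I\), and let \(q\) be a unit vector in \(\bC^d\). Taking \(p_I = d^{\,n-|I|}\tr h_I\) gives
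\begin{align}
\det\Big(t+\sum_I h_I\Big) \geq \det\Big(t+\sum_I (\tr h_I)\,(qq^*)^{\otimes I}\Big) \quad \text{for all } t>0.
\end{align}
So among all chains with positive semi-definite interactions of prescribed traces, the shifted determinant is smallest for a classical one.

We turn to arbitrary distributions. The \textit{runs} of a set \(J \subseteq [n]\) are the maximal intervals contained in it.

\begin{cor}
\label{cor: runs}
Let \(p\) be any probability distribution on the subsets of \([n]\). Suppose that each \(\psi_J\) with \(p_J>0\) is a convex combination of tensor products of states on the runs of \(J\). Then \(H_\alpha(K(p,\psi)) \geq H_\alpha(K^\da(p))\) for every background \(M\) and every \(\alpha \in [0,2]\).
\end{cor}
\begin{proof}
Apply Thm.~\ref{thm: main} with \(\cI\) the family of all intervals.
\end{proof}

Suppose, for instance, that the \(\psi_J\) are the marginals of one global state and that \(M\) is maximally mixed. Then \(K(p,\psi)\) is the output of depolarizing noise whose error locations are arbitrarily correlated. Channels of this kind with Markov correlations are studied in Ref.~\cite{Wouters2009}.

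If the global state has amplitudes of the form \(\prod_{i<n} f_i(a_i,a_{i+1})\), then fixing the basis states outside \(J\) leaves a product over the runs of \(J\). So Cor.~\ref{cor: runs} applies. This covers GHZ states, linear cluster states and chains of entangled neighboring pairs. None of them has lower output entropy than a pure product input, whatever the correlations in the error locations.

\subsection{Two-particle terms on lattices}
Absorption can also be combined with the projection argument of Ref.~\cite{Mitra2026} to reach families that contain cycles. Call a family \(\cF\) of subsets \textit{aligning} if Eq.~\ref{eq: det} holds for all backgrounds, all tuples of states and all non-negative weights that vanish outside \(\cF\). By Thm.~\ref{thm: main}, a sweepable family together with the empty set is aligning.

\begin{prop}
\label{prop: peel}
Suppose that particle \(1\) lies in at most three members of \(\cF\) other than \(\{1\}\). Suppose also that \(\{J \setminus \{1\} \mid J \in \cF\}\) is aligning on the remaining particles. Then \(\cF\) is aligning.
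\end{prop}
\begin{proof}
Write \(K(p,\psi) = M \otimes Y+\psi_{\{1\}}\otimes D+Z\). The first term collects the subsets that omit particle \(1\), the second comes from \(J=\{1\}\), and \(Z\) collects the at most three other subsets. Put \(S := t+\la_1Y+D\). Applying Lem.~\ref{lem: visit} with \(U=\varnothing\) and \(i=1\), and then Prop.~\ref{prop: absorb}, gives
\begin{align}
\label{eq: peel}
\ln\det(t+K(p,\psi)) \geq \ln\det S+g(Z \mid \id \otimes S)+\sum_{a=2}^d\ln\det(t+\la_aY).
\end{align}

Let \(\sigma_1,\sigma_2,\sigma_3\) be states on particle \(1\) that include the marginals of all the states occurring in \(Z\). The matrix \((\sigma_1-\sigma_2)+\mathrm{i}(\sigma_1-\sigma_3)\) has trace zero. The numerical range of a matrix is convex and so contains its normalized trace. By induction on the dimension, our matrix therefore has zero diagonal in some orthonormal basis \(e_1,\ldots,e_d\) (this device is also used in Ref.~\cite{Walgate2000}). Then \(\pi_c := e_c^*\sigma_je_c\) does not depend on \(j\), and \(\sum_c\pi_c=1\).

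For each \(c\) with \(\pi_c>0\), put \(u_c := e_c/\sqrt{\pi_c}\) and \(Z_c := (u_c^*\otimes\id)Z(u_c\otimes\id)\). We have \(\id \geq \sum_c\pi_cu_cu_c^*\), where from now on sums run over these \(c\). By Eq.~\ref{eq: increment}, the monotonicity and concavity of \(\ln\det\), and Sylvester's identity,
\begin{align}
g(Z \mid \id \otimes S) \geq \sum_c\pi_c\ln\det\big(\id+Z^{1/2}(u_cu_c^*\otimes S^{-1})Z^{1/2}\big) = \sum_c\pi_c\,g(Z_c \mid S).
\end{align}
So the first two terms on the right hand side of Eq.~\ref{eq: peel} add up to at least \(\sum_c\pi_c\ln\det(S+Z_c)\).

Since \(u_c^*\sigma_ju_c=1\), contracting with \(u_c\) preserves the weight of each summand of \(Z\). Hence \(S+Z_c = t+K(p',\psi')\) on the particles \(2,\ldots,n\), for some tuple of states \(\psi'\) and the weights \(p'_T := \la_1p_T+p_{T\cup\{1\}}\). Likewise, \(\la_aY\) is an operator of the same form with weights \(\la_ap_T\). The hypothesis applies to each of these operators. Their aligned versions are the \(d\) diagonal blocks of \(K^\da(p)\), which proves Eq.~\ref{eq: det}.
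\end{proof}

A graph is \textit{\(3\)-degenerate} if its vertices can be ordered so that each has at most three later neighbors. Finite subgraphs of the square, triangular and cubic lattices are examples, under the lexicographic order.

\begin{cor}
\label{cor: lattices}
Let \(p\) be a probability distribution supported on the edges and vertices of a \(3\)-degenerate graph and on the empty set. Then \(H_\alpha(K(p,\psi)) \geq H_\alpha(K^\da(p))\) for every background, every tuple of states and every \(\alpha \in [0,2]\).
\end{cor}\begin{proof}
Removing the first vertex turns its at most three edges into singletons and leaves a family of the same kind. Apply Prop.~\ref{prop: peel} inductively, starting from the trivial case of no particles, and then apply Lem.~\ref{lem: entropy}.
\end{proof}

\section{Concluding remarks}
\label{sec: conclusion}
Thm.~\ref{thm: main} shows that a large number of entangled summands meeting at one particle is not in itself an obstacle to spin alignment. The difficulty that remains for our method is the pattern of their overlaps. The simplest family that is not sweepable consists of the three pairs in \([3]\). Once one pair has been visited, the other two meet it in incomparable sets.

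One might try to drop the nesting condition by replacing the telescoping sum with inclusion-exclusion. The following example shows that Prop.~\ref{prop: absorb} does not survive this change.

\begin{example}
Let \(d=2\) and \(U=[n]=\{1,2\}\). Take a scalar \(s>0\) and positive semi-definite operators \(X_1\), \(X_2\) and \(X_{12}\) on \(\{1\}\), \(\{2\}\) and \(\{1,2\}\), respectively. Counting each particle as one-dimensional leads to
\begin{equation}
\begin{aligned}
\Psi := {}&\ln\det(s+X_1+X_2+X_{12})\\
&-\ln\det(s+X_1)-\ln\det(s+X_2)+\ln s.
\end{aligned}
\end{equation}
This agrees with Eq.~\ref{eq: Phi} when \(X_1\) or \(X_2\) vanishes. Now let \(s=1\), \(X_1=X_2=3\cdot\id\) and \(X_{12}=0\). Adding a multiple of a state to \(X_{12}\) increases \(\Psi\) at the rate \(1/7\). Adding the same weight to \(s\) increases it at the rate \(4/7-1/2-1/2+1=4/7\). So absorption can increase \(\Psi\).
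\end{example}

This is a failure of the estimate, and not a counterexample to the conjecture. Eq.~\ref{eq: conjecture} remains open in general. A natural next case is that of the arcs of a ring of particles. We also do not know whether Cor.~\ref{cor: intervals} extends to non-integer R\'enyi orders above two.

Lastly, Example~\ref{ex: majorization} uses all three pairs in \([3]\), which cannot all be intervals. It therefore leaves room for the majorization conjecture to hold for distributions supported on intervals. The result of Ref.~\cite{Alhejji2026} for two particles would be the first non-trivial case of such a statement.

\appendix
\section{The spectrum in Example~\ref{ex: majorization}}
\label{sec: appendix}
Put \(r := \la_2/\la_1 \in (0,1]\), \(c := \cos\theta\), \(s := \sin\theta\) and \(\gamma := u_+^*u_- = \cos2\theta\). Assume that \(0<\theta<\pi/4\).

For \(j \in \bZ_3\), let \(y_j\) be the product vector with \(q_1\) on particle \(j\) and \(u_\pm\) on particle \(j\pm1\). Let \(z_j\) be the same vector with \(\sqrt r\,q_2\) in place of \(q_1\). Discarding the other eigenvectors of \(M\) gives
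\begin{align}
\frac{3}{\la_1}K(p,\psi) \geq N := \sum_{j \in \bZ_3}(y_jy_j^*+z_jz_j^*), \qquad \tr N = 3+3r.
\end{align}
The three largest eigenvalues of \(\frac{3}{\la_1}K^\da(p)\) are \(3\), \(r\) and \(r\). So it suffices to show that the three largest eigenvalues of \(N\) add up to more than \(3+2r\).

The non-zero eigenvalues of \(N\) are those of the Gram matrix of the six vectors. Its entries are determined by \(y_j^*y_j=1\), \(z_j^*z_j=r\), \(y_j^*z_j=0\) and
\begin{align}
y_j^*y_{j\pm1} = c^2\gamma, \qquad z_j^*z_{j\pm1} = -rs^2\gamma, \qquad y_j^*z_{j\pm1} = \pm\sqrt r\,cs\gamma.
\end{align}
The Fourier transform on \(\bZ_3\) splits the Gram matrix into the three blocks
\begin{align}
\begin{pmatrix} 1+2c^2\gamma & 0\\ 0 & r(1-2s^2\gamma)\end{pmatrix}, \qquad
\begin{pmatrix} 1-c^2\gamma & \pm\mathrm{i}\sqrt{3r}\,cs\gamma\\ \mp\mathrm{i}\sqrt{3r}\,cs\gamma & r(1+s^2\gamma)\end{pmatrix}.
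\end{align}
Each of the last two blocks has trace at least \(r\). Since \(c^2-s^2=\gamma\) and \(4c^2s^2=1-\gamma^2\), each has determinant
\begin{align}
r(1-\gamma^2-4c^2s^2\gamma^2) = r(1-\gamma^2)^2.
\end{align}
The smaller eigenvalue of each is therefore at most \(2(1-\gamma^2)^2\). Hence three of the six eigenvalues add up to at most
\begin{align}
r(1-2s^2\gamma)+4(1-\gamma^2)^2 = r-2r\theta^2+O(\theta^4).
\end{align}
This is less than \(r\) for small \(\theta>0\), and then the other three add up to more than \(3+2r\).

\begin{thebibliography}{99}

\bibitem{Alhejji2026}
M.~A. Alhejji.
Refining Ky Fan's majorization relation with linear programming.
\textit{Ann. Henri Poincar\'e}, 27:909--932, 2026. arXiv:2410.18254.

\bibitem{AKP2026}
M.~A. Alhejji and C.~Kelson-Packer.
A majorization relation for a sum of two tensor products of positive semidefinite operators, 2026. arXiv:2607.07913.

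\bibitem{AlhejjiKnill2024}
M.~A. Alhejji and E.~Knill.
Towards a resolution of the spin alignment problem.
\textit{Commun. Math. Phys.}, 405:119, 2024. arXiv:2307.06894.

\bibitem{Bhatia1997}
R.~Bhatia.
\textit{Matrix Analysis}. Springer, 1997.

\bibitem{Leditzky2023}
F.~Leditzky, D.~Leung, V.~Siddhu, G.~Smith, and J.~A. Smolin.
The platypus of the quantum channel zoo.
\textit{IEEE Trans. Inf. Theory}, 69:3825--3849, 2023. arXiv:2202.08380.

\bibitem{Mitra2026}
S.~Mitra.
Entropy minimization by spin alignment on three quantum systems, 2026. arXiv:2612.42933.

\bibitem{SongChen2026}
Z.~Song and L.~Chen.
A counterexample to the strong spin alignment conjecture, 2026. arXiv:2603.25410.

\bibitem{SWTF2026}
Z.~Song, X.~Wang, M.~Tomamichel, and K.~Fang.
Approximate majorization and high-order capacity of quantum depolarizing channels, 2026. arXiv:2609.37240.

\bibitem{Tripodo2026}
Tripodo.
Coherent information of platypus channels: exact additivity and the one-qutrit-environment bound, 2026. Hexagon 2612.04149v2, as cited in Ref.~\cite{Mitra2026}.

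\bibitem{Walgate2000}
J.~Walgate, A.~J. Short, L.~Hardy, and V.~Vedral.
Local distinguishability of multipartite orthogonal quantum states.
\textit{Phys. Rev. Lett.}, 85:4972, 2000.

\bibitem{Wouters2009}
J.~Wouters, M.~Fannes, I.~Akhalwaya, and F.~Petruccione.
Classical capacity of a qubit depolarizing channel with memory, 2009. arXiv:0901.2516.

\end{thebibliography}
\end{document}
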